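# The Implicit Bias of Cyclic Coordinate Descent and Multi-Way Proportional Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-linear models are often fitted by minimizing over one block of parameters at a time. Iterative proportional fitting (IPF), the multi-marginal Sinkhorn algorithm and cyclic coordinate descent for logistic regression all have this form. On sparse or partially separable data the likelihood has no maximizer, and the parameters diverge. We ask: *how fast do these algorithms converge in that case, and which diverging solution do they select?* We answer both questions for any number $m$ of blocks. **(1) Exact rate:** after $k$ sweeps of IPF, the error is asymptotic to a nonzero multiple of $1/k$, and the parameters have an expansion in iterated logarithms with a convergent remainder. **(2) Skewed margin:** the leading direction solves a non-symmetric variational inequality over the feasible set of a support vector machine (SVM). It attains at least a fraction $\sin(\pi/m)$ of the maximum margin, and this fraction is sharp for coordinate descent. Already for three coordinates, no nontrivial regularizer describes the direction. Choosing blocks at random restores the maximum margin.

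## 1 Introduction

IPF (Deming and Stephan, 1940) is the classical algorithm for fitting discrete graphical models and other log-linear models. It rescales a table to match each prescribed margin in turn, which is cyclic block minimization of the negative log-likelihood. Cyclic coordinate updates are also a standard way to fit logistic regression (Friedman et al., 2010).

If the maximum likelihood estimate (MLE) exists, convergence is geometric (Luo and Tseng, 1992). For sparse tables it often does not exist (Haberman, 1974; Fienberg and Rinaldo, 2012). IPF still converges (Csiszár, 1975), but slowly. Wang (2026a,b) recently proved the sharp $O(1/k)$ rate for two margins, where IPF is the Sinkhorn algorithm. To our knowledge, the sharp rate has remained open for three or more margins, a case that includes every non-decomposable graphical model. We address two questions:

- *What is the exact rate of cyclic block minimization when the MLE does not exist?*
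- *Does it maximize a margin, as gradient descent does?*

**Theorem 1 (informal).** *Suppose the MLE does not exist. After $k$ sweeps,*
$$\theta_k=w^{\rm skew}\log k+w_2\log\log k+\dots+\theta_\infty+o(1),$$
*with finitely many terms. The vector $w^{\rm skew}$ satisfies the optimality conditions of an SVM in which the inner product is replaced by the block lower-triangular part of the limiting Fisher information.*

The cells that keep positive probability determine a finite component of the parameters, and the vanishing cells drive the diverging component. Each block update disturbs the finite component, and the following updates repair it. Around a cycle of three or more blocks, these repairs add a rotation to the diverging component.

Our contributions are as follows.

1. We determine the exact asymptotics of IPF on every finite table with consistent margins, and of cyclic coordinate descent for softmax regression under an identifiability condition on the blocks (Section 3).
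2. We prove the sharp margin guarantee $\sin(\pi/m)$ and show that no nontrivial regularizer explains the limit. We also show that the constant in the $1/k$ rate can be exponential in the table size for three margins, while it is polynomial for two (Section 4).
3. We show that random order selects the SVM solution. Cyclic order is asymptotically at least as fast for $m\le4$ and can be slower for every $m\ge5$ (Section 5).

## 2 Problem Setup

*Notation.* We write $|\cdot|$ for the Euclidean norm, $|v|_D^2=\langle v,Dv\rangle$, and $\Pi_S$ for the orthogonal projection onto $S$. The $j$-fold iterated logarithm is $\log^{(j)}$. A matrix $M$, symmetric or not, is *coercive* if $\langle v,Mv\rangle>0$ for all $v\ne0$. Its inverse is then coercive too.

**Log-linear models.** Each cell $x$ of a finite set $\mathcal X$ has a feature vector $a_x\in\mathbb R^d$, a base weight $q_x>0$ and an observed count $n_x\ge0$. Put $b=\sum_xn_xa_x$. The first objective is
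$$\mathcal L(\theta)=\sum_xp_\theta(x)-\langle b,\theta\rangle,\qquad p_\theta(x)=q_xe^{\langle a_x,\theta\rangle}.\tag{Table}$$
For the second, $\mathcal X$ is partitioned into contexts $g$ with totals $n_g=\sum_{x\in g}n_x>0$, and
$$\mathcal L(\theta)=\sum_gn_g\log\sum_{x\in g}q_xe^{\langle a_x,\theta\rangle}-\langle b,\theta\rangle.\tag{Softmax}$$
Here $p_\theta(x)\propto q_xe^{\langle a_x,\theta\rangle}$ is normalized within each context. This covers binary and multiclass logistic regression.

**Algorithms.** The coordinates of $\theta$ are divided into $m$ blocks, and $\theta_0$ is arbitrary.

> **1. Cyclic order (Algo-Cyc).** Obtain $\theta_{k+1}$ from $\theta_k$ by minimizing $\mathcal L$ exactly over blocks $1,\dots,m$ in turn.
>
> **2. Random order (Algo-Rand).** Obtain $\theta_{k+1}$ by minimizing $\mathcal L$ exactly over one block, chosen uniformly and independently of the past.

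**IPF.** A *margin* is a partition of $\mathcal X$. Given $m$ margins, let $a_x$ be the indicator vector of the $m$ classes containing $x$, with one block per margin. Minimizing (Table) over a block multiplies $p$ by $n(C)/p(C)$ on each class $C$ of that margin. So Algo-Cyc is IPF. Classes with $n(C)=0$ are set to zero in the first sweep. We delete them and their cells, and assume $n(C)>0$ throughout.

### 2.1 The Facial Set of the Dataset

Call $n'\ge0$ *feasible* if $\sum_xn'_xa_x=b$ and, for (Softmax), $n'$ has the same context totals as $n$. The *facial set* $\mathcal F$ is the union of the supports of feasible vectors. The *vanishing cells* are $\mathcal Z=\mathcal X\setminus\mathcal F$.

For (Softmax), pick $x_g\in\mathcal F\cap g$ and subtract $a_{x_g}$ from all features in $g$, adjusting $b$ accordingly. This leaves $\mathcal L$ and $\mathcal F$ unchanged. For both objectives define
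$$S=\operatorname{span}\{a_x:x\in\mathcal F\},\qquad N=S^\perp,\qquad z_x=-\Pi_Na_x\quad(x\in\mathcal Z),$$
$$P=\{v\in N:\langle z_x,v\rangle\ge1\text{ for all }x\in\mathcal Z\}.$$
We describe a parameter $\theta$ by $u=\Pi_S\theta$ and $y_x=e^{-\langle z_x,\theta\rangle}$, $x\in\mathcal Z$.

**Lemma 1.** *For either objective:*

1. *$P$ is nonempty.*
2. *$\mathcal L(\theta)=F(u,y)$, where $F$ is smooth on $S\times[0,\infty)^{\mathcal Z}$, has compact sublevel sets, and satisfies $\partial_xF:=\partial F/\partial y_x>0$. Moreover, $p_\theta(x)$ for $x\in\mathcal F$ and $p_\theta(x)/y_x$ for $x\in\mathcal Z$ are smooth positive functions on this domain.*
3. *On each sublevel set of $\mathcal L$, $\nabla^2\mathcal L\succeq c\,\Pi_S$ for some $c>0$.*
4. *$F(\cdot,0)$ has positive definite Hessian on $S$ and a unique minimizer $u^\star$.*

This splitting is known in several forms (Section 6). It shows that the MLE exists exactly when $\mathcal Z=\emptyset$.

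Put $\mathcal L^\star=F(u^\star,0)=\inf\mathcal L$, and let $p^\star$ be the fitted values at $(u^\star,0)$. The *limiting Fisher information* $H$ is the Hessian of $F(\cdot,0)$ at $u^\star$, extended by zero on $N$. Its kernel is $N$. Let $D$ be its block diagonal and $M$ its block lower-triangular part, including the diagonal. Then
$$M+M^\top=H+D.\tag{1}$$

### 2.2 The SVM and Its Skewed Version

When $D\succ0$, the maximum-margin vector is
$$w^{\rm svm}=\arg\min_{v\in P}|v|_D.\tag{SVM}$$
The cyclic algorithm is governed by a different problem:
$$\text{find }w\in P\text{ such that }\langle Mw,v-w\rangle\ge0\text{ for all }v\in P.\tag{Skew-SVM}$$

**Lemma 2.** *For every coercive $M$, (Skew-SVM) has a unique solution. It is the unique $w\in P$ satisfying $\Pi_NMw=\sum_x\alpha_xz_x$ for some $\alpha\ge0$ supported on $\{x:\langle z_x,w\rangle=1\}$.*

We write $w^{\rm skew}$ for the solution associated with the matrix $M$ in (1). Replacing $M$ by a positive multiple of $D$ gives $w^{\rm svm}$.

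### 2.3 Technical Assumption

**Assumption 1.** $D\succ0$. Equivalently, no nonzero vector of $N$ is supported on a single block.

By (1), this makes $M$ coercive. **It always holds for IPF**, where $D$ is diagonal with entries $p^\star(C)=n(C)$. For binary logistic regression with scalar blocks, it says that each feature is nonzero on some example in the non-separable part of the data.

## 3 Global Convergence of Cyclic Updates

**Theorem 2.** *Suppose Assumption 1 holds and $\mathcal Z\ne\emptyset$. For every $\theta_0$ there are $r\le|\mathcal Z|$, vectors $w_2,\dots,w_r\in N$ and $\theta_\infty\in u^\star+N$ such that Algo-Cyc satisfies*
$$\theta_k=w^{\rm skew}\log k+\sum_{j=2}^rw_j\log^{(j)}k+\theta_\infty+o(1).\tag{2}$$
*Furthermore,*
$$k\,\nabla\mathcal L(\theta_k)\to-Mw^{\rm skew},\qquad k\,(\mathcal L(\theta_k)-\mathcal L^\star)\to\kappa:=\tfrac12|w^{\rm skew}|_D^2>0,\tag{3}$$
*and $k(p_{\theta_k}-p^\star)$ converges to a nonzero vector.*

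The theorem needs no general-position or strict-complementarity condition.

For IPF, $\nabla\mathcal L$ is the vector of marginal errors. After the first update, $p_k=p_{\theta_k}$ and $p^\star$ have equal total mass, and $\mathcal L(\theta_k)-\mathcal L^\star=\mathrm{KL}(p^\star\|p_k)$. Combining Theorem 2 with Lemma 1(2) gives the following.

**Corollary 1.** *Run IPF on any finite table, with any number of margins. If the MLE does not exist, then $\mathrm{KL}(p^\star\|p_k)$ and $p_k(\mathcal Z)$ are both asymptotic to $\kappa/k$. The marginal error and $\|p_k-p^\star\|_1$ are asymptotic to positive multiples of $1/k$. Each vanishing cell satisfies*
$$p_k(x)\sim C_x\,k^{-\langle z_x,w^{\rm skew}\rangle}\prod_{j=2}^r\bigl(\log^{(j-1)}k\bigr)^{-\langle z_x,w_j\rangle},\qquad C_x>0.$$

So IPF with consistent margins has only two possible rates, geometric and $1/k$. Its iterates also reveal the facial set. The ratio $p_{2k}(x)/p_k(x)$ tends to $1$ on $\mathcal F$ and to a limit of at most $1/2$ on $\mathcal Z$.

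**Example.** Take a $2\times2\times2$ table supported on the cells $111,222,112,122$, and prescribe all six one-way marginal totals to be $1$. The vanishing cells are $112$ and $122$. The symmetry $(i,j,l)\mapsto(3-l,3-j,3-i)$ exchanges them, so an order-independent description would give them the same decay rate.

Write $s_k=p_k(112)$ and $t_k=p_k(122)$. After each sweep, $p_k(111)=1$. Carrying out the three rescalings gives, for $k\ge1$,
$$\frac1{s_{k+1}}=\frac1{s_k}+2,\qquad\frac{s_{k+1}}{t_{k+1}}=\frac{s_k}{t_k}+\frac{2s_k}{1+s_k}.$$
Hence $s_k\sim1/(2k)$, whereas $t_k\sim1/(2k\log k)$. Reversing the sweep exchanges the two rates.

## 4 Implicit Bias of Cyclic Updates

Both $w^{\rm skew}$ and $w^{\rm svm}$ satisfy $\min_x\langle z_x,w\rangle=1$. Their normalized margins are therefore the reciprocals of their $D$-norms.

**Theorem 3.** *In the setting of Theorem 2, with $m\ge2$,*
$$\sin(\pi/m)\le\frac{|w^{\rm svm}|_D}{|w^{\rm skew}|_D}\le1.$$
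*In particular, $w^{\rm skew}=w^{\rm svm}$ when $m=2$. For every $m$, the lower bound is attained by a logistic regression problem with $m$ coordinates and three examples.*

These problems belong to the family
$$\mathcal D_z=\{(\mathbf 1,+1),\ (\mathbf 1,-1),\ (z,+1)\},\qquad0\ne z\perp\mathbf 1,\tag{4}$$
where $\mathbf 1\in\mathbb R^m$ is the all-ones vector. The objects $S$, $N$, $H$ and $M$ do not depend on $z$, and the feasible set is $P_z=\{v\perp\mathbf 1:\langle z,v\rangle\ge1\}$.

One might hope that $w^{\rm skew}$ maximizes the margin in some other norm. The next result excludes this, even for nonconvex penalties that depend on $H$ and on the update order.

**Theorem 4.** *Let $m=3$ and let $R:N\to\mathbb R$ be any function. Suppose that for every dataset $\mathcal D_z$, the vector $w^{\rm skew}$ minimizes $R$ over $P_z$. Then $R$ is constant on $N\setminus\{0\}$.*

### 4.1 Two Margins versus Three

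The constant $\kappa$ also behaves differently once a third margin is present.

**Proposition 1.** *Normalize the total mass to one. For row and column scaling of an $n\times n$ table, $\kappa\le(n-1)^2$. For every $n\ge2$, there is an $n\times n\times n$ table with $0/1$ base weights and uniform one-way margins for which $\kappa\ge(2^n-2)^2/(4n)$.*

Cells of base weight zero are omitted from $\mathcal X$. The proposition rules out any bound $\mathrm{KL}(p^\star\|p_k)\le\operatorname{poly}(n)/k$ for three-marginal Sinkhorn.

## 5 Further Investigation on the Update Rule

We now examine which features of the algorithm cause the skew.

**Random order.** Sampling the blocks independently removes it.

**Theorem 5.** *Under the hypotheses of Theorem 2, the iterates of Algo-Rand almost surely have an expansion of the form (2), with leading vector $w^{\rm svm}$. Almost surely, $k(\mathcal L(\theta_k)-\mathcal L^\star)\to m|w^{\rm svm}|_D^2$.*

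Compare the two orders after the same number of block updates. By Theorems 2, 3 and 5, the ratio of cyclic to random excess loss converges to
$$\frac{|w^{\rm skew}|_D^2}{2|w^{\rm svm}|_D^2}\in\left[\frac12,\ \frac1{2\sin^2(\pi/m)}\right].$$
The upper endpoint is attained. It is at most one exactly when $m\le4$, and it grows as $m^2/(2\pi^2)$.

**Gradient steps.** Replacing exact minimization by gradient steps preserves the skew and removes the need for Assumption 1. For (Softmax), let $\lambda_j$ be a global upper bound on the norm of the $j$-th diagonal block of the Hessian.

**Proposition 2.** *Consider (Softmax) with $\mathcal Z\ne\emptyset$. Update the blocks cyclically by gradient steps of sizes $0<\eta_j<2/\lambda_j$. Then Theorem 2 holds without Assumption 1, with the diagonal blocks of $M$ replaced by $\eta_j^{-1}I$ and with $\kappa=\langle w^{\rm skew},Mw^{\rm skew}\rangle$.*

## 6 Related Work

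For two margins, Wang (2026a) proved an $O(k^{-1}\log k)$ bound on the marginal error, and Wang (2026b) improved it to the sharp $O(1/k)$. Critical convergence of the Sinkhorn and Tyler iterations is also the subject of arXiv:2612.50700. Our new claims about IPF concern three or more margins. Carlier (2022) proves geometric convergence in that setting for bounded costs, which excludes vanishing cells.

Facial sets are standard in the theory of log-linear models (Haberman, 1974; Fienberg and Rinaldo, 2012). The splitting into a finite component and a margin component, which we use in Lemma 1, appears in Ji and Telgarsky (2019) for logistic regression. Li et al. (2024) and Thrampoulidis (2024) give versions for softmax models. The bound on excess loss by the gradient norm in Lemma 3 follows the boosting analyses of Telgarsky (2012) and Mukherjee et al. (2013).

Soudry et al. (2018) obtain an iterated-logarithm expansion with bounded remainder for gradient descent on separable data. Haiden et al. (2023) obtain such expansions for gradient flows of quiver representations. We use the same recursion on time scales. Our flows are not symmetric, so we replace the squared-distance argument of Soudry et al. by a Lyapunov function familiar from Lotka–Volterra systems (Takeuchi and Adachi, 1980). Gunasekar et al. (2018) relate greedy coordinate descent to the $\ell_1$ margin. The formulation of Theorem 4 follows the impossibility result of Vardi and Shamir (2021) for ReLU networks.

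The contraction argument in Appendix B.3 is classical for semidefinite linear systems (Keller, 1965). The proof of Theorem 3 combines the argument of Céa's lemma with the discrete Wirtinger inequality. Sun and Ye (2021) established a gap of order $m^2$ between cyclic and random coordinate descent on quadratics.

## 7 Discussion

When the MLE does not exist, a single variational inequality determines the direction of cyclic block minimization and its leading error constant. The inequality reduces to an SVM for two blocks. With more blocks it depends on their order and need not come from any regularizer.

Our results are asymptotic, and we do not bound the time at which the $1/k$ regime begins. They also leave out inconsistent margins and exact coordinate minimization on fully separable data, where $D=0$.

## A Auxiliary Results

The positive constants $c$, $C$ and $\delta$ may change from line to line. We write $M_N$ for $\Pi_NM$ restricted to $N$. It is coercive whenever $M$ is.

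### A.1 Proof of Lemma 1

By averaging, choose a feasible $\bar n$ with support $\mathcal F$. In particular, $b\in S$.

**Part 1.** If $P$ is empty, Gordan's alternative gives a nonzero $\lambda\ge0$ on $\mathcal Z$ with $\sum\lambda_xz_x=0$. Then $\sum_{\mathcal Z}\lambda_xa_x=\sum_{\mathcal F}\mu_xa_x$ for some $\mu$. For (Softmax), $a_{x_g}=0$, so we can choose $\mu_{x_g}$ to make the context totals of $\lambda$ and $\mu$ agree. For small $\epsilon>0$, the vector $\bar n+\epsilon(\lambda-\mu)$ is feasible and is positive somewhere on $\mathcal Z$. This contradicts the definition of $\mathcal F$.

**Part 2.** Substitute $e^{\langle a_x,\theta\rangle}=e^{\langle a_x,u\rangle}$ on $\mathcal F$ and $e^{\langle a_x,\theta\rangle}=e^{\langle a_x,u\rangle}y_x$ on $\mathcal Z$. This gives every claim except compactness.

For (Table), $F$ is the sum of the terms $q_xe^{\langle a_x,u\rangle}-\bar n_x\langle a_x,u\rangle$ over $\mathcal F$ and the terms $q_xe^{\langle a_x,u\rangle}y_x$ over $\mathcal Z$. All are bounded below. An upper bound on $F$ therefore bounds $|\langle a_x,u\rangle|$ on $\mathcal F$. It thus bounds $u$, and then $y$.

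For (Softmax), $F=\text{const}-\sum_{\mathcal F}\bar n_x\log p(x)$. An upper bound on $F$ bounds $p$ away from zero on $\mathcal F$. The ratios $p(x)/p(x_g)$ then bound $u$ and $y$.

**Part 3.** For (Table), the Hessian dominates $\sum_{\mathcal F}p(x)a_xa_x^\top$. For (Softmax), it is $\sum_gn_g\operatorname{Cov}_p(a\mid g)$, which dominates $\sum_g\sum_{x\in\mathcal F\cap g}n_gp(x)p(x_g)a_xa_x^\top$. In both cases the coefficients are bounded away from zero on sublevel sets.

**Part 4.** For $\bar v\in P$, the loss does not increase along $u+t\bar v$. Apply Part 3 on this ray and let $t\to\infty$. Existence of the minimizer follows from Part 2. ∎

### A.2 Proof of Lemma 2

This is the argument of Stampacchia (1964). The solutions are the fixed points of $v\mapsto\operatorname{proj}_P(v-\eta M_Nv)$, and coercivity makes this map a contraction for small $\eta>0$. The multiplier condition is the description of the normal cone of the polyhedron $P$. ∎

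### A.3 Estimates on Sublevel Sets

Write $G=\mathcal L-\mathcal L^\star$, $\rho=|u-u^\star|+\sum_xy_x$ and $\omega_x=\partial_xF(u^\star,0)>0$. The chain rule gives
$$\Pi_N\nabla\mathcal L=-\sum_{x\in\mathcal Z}\partial_xF(u,y)\,y_xz_x.\tag{5}$$

**Lemma 3.** *The following hold on any sublevel set of $\mathcal L$, with constants depending only on $\mathcal L$ and that set.*

*(a) $c\rho\le|\nabla\mathcal L|\le C\rho$.*

*(b) $c\,(|u-u^\star|^2+\sum_xy_x)\le G\le C|\nabla\mathcal L|$.*

*(c) $G=\sum_x\omega_xy_x+O(\rho^2)$. For fixed vectors $h_x$, $\Pi_S\nabla\mathcal L=H(u-u^\star)+\sum_xy_xh_x+O(\rho^2)$.*

*(d) If $\theta$ and $\theta+\Delta$ lie in the set, then $|\nabla\mathcal L(\theta+\Delta)-\nabla\mathcal L(\theta)|\le C|\Delta|$ and*
$$\nabla\mathcal L(\theta+\Delta)=\nabla\mathcal L(\theta)+H\Delta+O\bigl(|\nabla\mathcal L(\theta)||\Delta|+|\Delta|^2\bigr).$$

*(e) If $\mathcal L(\theta_k)$ is nonincreasing, then $k\,G(\theta_k)^2\le C\sum_{l\ge0}|\nabla\mathcal L(\theta_l)|^2$.*

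**Proof.** The points $(u,y)$, $(u,0)$ and $(u^\star,0)$ lie in one compact convex subset of $S\times[0,\infty)^{\mathcal Z}$. On it, the derivatives of $F$ are bounded, $\partial_xF\ge c$, and $F(\cdot,0)$ is strongly convex. Taylor's theorem gives (c), the lower bound in (b), and $G+|\nabla\mathcal L|\le C\rho$.

Pairing (5) with a fixed $\bar v\in P$ gives $\sum y_x\le C|\nabla\mathcal L|$. Also,
$$c|u-u^\star|\le|\nabla_uF(u,0)|\le|\nabla\mathcal L|+C\sum y_x.$$
This completes (a) and (b).

Every derivative of $\mathcal L$ in a direction of $N$ carries a factor $y_x$. Hence $\nabla^2\mathcal L=H+O(\rho)=H+O(|\nabla\mathcal L|)$, and in particular the Hessian is bounded. Sublevel sets of $\mathcal L$ are convex, so integrating along the segment gives (d). Part (e) follows from (b) and monotonicity. ∎

## B Global Convergence

### B.1 A Non-Symmetric Exponential Flow

**Lemma 4.** *Let $M$ be coercive on a Euclidean space $V$. Let $z_1,\dots,z_n\in V$, $n\ge1$, be such that $P=\{v:\langle z_i,v\rangle\ge1\ \forall i\}$ is nonempty, and let $w$ solve (Skew-SVM). Suppose that a locally absolutely continuous curve satisfies, for almost all large $t$,*
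$$Mv'(t)=\sum_i\omega_i(t)e^{-\langle z_i,v(t)\rangle}z_i,\qquad\omega_i(t)=\omega_i+O(t^{-\delta}),\quad\omega_i>0.\tag{6}$$
*Then $e^{-\langle z_i,v(t)\rangle}=O(1/t)$ for every $i$. For some $r\le n$,*
$$v(t)=w\log t+\sum_{j=2}^rw_j\log^{(j)}t+v_\infty+o(1).$$

**Proof.** We use strong induction on $n$. Put $m_i=\langle z_i,w\rangle\ge1$ and $J=\{i:m_i=1\}$. By Lemma 2, $Mw=\sum_J\alpha_iz_i$ with $\alpha\ge0$. Since $w\ne0$, we have $\alpha\ne0$.

**Step 1: the total weight is $O(1/t)$.** Let
$$h=\sum\omega_ie^{-\langle z_i,v\rangle},\qquad\gamma=\sum\omega_ie^{-\langle z_i,v\rangle}z_i.$$
Since $\langle\gamma,w\rangle\ge h$, we have $ch\le|\gamma|\le Ch$. Also $v'=M^{-1}\gamma+O(t^{-\delta}h)$. By coercivity of $M^{-1}$, $h'=-\langle\gamma,v'\rangle\le-ch^2$ for large $t$. Hence $h=O(1/t)$.

**Step 2: the leading term.** Put $\xi(s)=v(e^s)-sw$ and
$$Y_i(s)=\omega_ie^{s-\langle z_i,v(e^s)\rangle}=\omega_ie^{-(m_i-1)s-\langle z_i,\xi(s)\rangle}.$$
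The $Y_i$ are bounded by Step 1. Thus
$$M\xi'=\sum_iY_iz_i-Mw+\varepsilon,\qquad|\varepsilon(s)|=O(e^{-\delta s}).\tag{7}$$

Consider $E=\sum_iY_i+\langle Mw,\xi\rangle$. It is bounded below, because
$$E\ge\sum_{i\in J}\bigl(\omega_ie^{-\langle z_i,\xi\rangle}+\alpha_i\langle z_i,\xi\rangle\bigr).$$
By (7),
$$E'=-\sum_i(m_i-1)Y_i-\langle M\xi'-\varepsilon,\xi'\rangle\le-c|\xi'|^2+C|\varepsilon|^2.$$
So $\int^\infty|\xi'|^2\,ds<\infty$, and Cauchy–Schwarz gives $|\xi(s)|=O(\sqrt s)$.

It follows that $Y_i$ decays exponentially for $i\notin J$. Absorbing these terms into $\varepsilon$ and decreasing $\delta$, we obtain
$$M\xi'=-\nabla\Phi(\xi)+\varepsilon,\qquad\Phi(\xi)=\sum_{i\in J}\bigl(\omega_ie^{-\langle z_i,\xi\rangle}+\alpha_i\langle z_i,\xi\rangle\bigr).\tag{8}$$

**Step 3: the remainder solves a smaller problem.** The function $\Phi$ is a (Table) objective with features $-z_i$ and counts $\alpha_i$. Mark its associated objects from Section 2.1 with hats. Its facial set contains the support of $\alpha$, so $|\hat{\mathcal Z}|\le n-1$.

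Let $\hat G=\Phi(\xi)-\inf\Phi$. By (8),
$$\hat G'\le-c|\nabla\Phi|^2+Ce^{-2\delta s}.$$
Therefore $\xi$ stays in a sublevel set of $\Phi$, and Lemma 3 applies. For a large constant $C_1$, the function $\psi=\hat G+C_1e^{-2\delta s}$ satisfies $\psi'\le-c\psi^2$ by Lemma 3(b). Hence $\hat G=O(1/s)$, and
$$|\Pi_{\hat S}\xi-\hat u^\star|+\sum_i\hat y_i=O(s^{-1/2}).\tag{9}$$

Define a curve in $\hat N$ by
$$\hat v(s)=M_{\hat N}^{-1}\Pi_{\hat N}\Bigl[M(\xi(s)-\hat u^\star)+\int_s^\infty\varepsilon\Bigr].$$
By (9), $\xi=\hat u^\star+\hat v+O(s^{-1/2})$. By (5) and (8),
$$M_{\hat N}\hat v'=\sum_{i\in\hat{\mathcal Z}}\partial_i\hat F\;\hat y_i\,\hat z_i=\sum_{i\in\hat{\mathcal Z}}\bigl(\hat\omega_i+O(s^{-1/2})\bigr)e^{-\langle\hat z_i,\hat v\rangle}\hat z_i.$$

If $\hat{\mathcal Z}$ is empty, as it must be when $n=1$, then $\hat v$ is constant and $\xi$ converges. Otherwise the last display is an equation of the form (6) with at most $n-1$ terms. Its feasible set is nonempty by Lemma 1. Apply the induction hypothesis to $\hat v$ and substitute $s=\log t$. ∎

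### B.2 From Iterates to the Flow

Write $g_k=\nabla\mathcal L(\theta_k)$, $G_k=G(\theta_k)$ and $\Delta_k=\theta_{k+1}-\theta_k$. Let $(u_k,y_k)$ be the coordinates of $\theta_k$.

**Lemma 5.** *Let $\mathcal Z\ne\emptyset$, let $M$ be any coercive matrix, and let $w$ solve (Skew-SVM). Suppose that:*

*(i) $G_k$ is nonincreasing and $\sum_k|g_k|^2<\infty$.*

*(ii) The series with terms $\varepsilon_k=M\Delta_k+g_k$ converges, and $\sum_{l\ge k}\varepsilon_l=O(k^{-\delta})$.*

*Then $\theta_k$ has an expansion (2) with leading vector $w$. Each sequence $ky_{k,x}$ converges, and at least one limit is positive. Finally, $k\Pi_Ng_k\to-M_Nw$ and $kG_k\to\langle w,Mw\rangle$.*

**Proof.** By Lemma 3(b,e), $|u_k-u^\star|=O(k^{-1/4})$ and $y_k=O(k^{-1/2})$. We may assume $\delta\le1/4$. Define
$$v_k=M_N^{-1}\Pi_N\Bigl[M(\theta_k-u^\star)+\sum_{l\ge k}\varepsilon_l\Bigr].$$
Then $\theta_k=u^\star+v_k+O(k^{-\delta})$, and (5) gives
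$$M_N(v_{k+1}-v_k)=-\Pi_Ng_k=\sum_x\partial_xF(u_k,y_k)\,y_{k,x}z_x.\tag{10}$$
In particular, $v_{k+1}-v_k=O(k^{-1/2})$.

Let $v(t)$ interpolate the $v_k$ linearly. It satisfies (6) on $N$, where for $k<t<k+1$
$$\omega_x(t)=\partial_xF(u_k,y_k)\,e^{\langle z_x,v(t)-\theta_k\rangle}=\omega_x+O(t^{-\delta}).$$
Lemma 4 now gives the expansion and shows that $ky_{k,x}$ is bounded.

By the expansion, $\log(ky_{k,x})$ is a linear combination of iterated logarithms plus a convergent sequence. Such a sequence converges or tends to $\pm\infty$, and boundedness excludes $+\infty$. Thus $ky_{k,x}\to\beta_x\ge0$, with $\beta_x=0$ whenever $\langle z_x,w\rangle>1$.

Summing (10) and using $v_k/\log k\to w$ gives $M_Nw=\sum_x\omega_x\beta_xz_x$. Hence $\beta\ne0$ and $k\Pi_Ng_k\to-M_Nw$. Pairing with $w$ gives $\sum_x\omega_x\beta_x=\langle w,Mw\rangle$.

For the last claim, fix $\epsilon\in(0,1)$. By (i), each of the intervals $[(1-\epsilon)k,k]$ and $[k,(1+\epsilon)k]$ contains an index $l$ with $|g_l|^2=o(1/k)$. At these indices, Lemma 3(a,c) gives $lG_l\to\langle w,Mw\rangle$. By monotonicity, all limit points of $kG_k$ lie between $\langle w,Mw\rangle/(1+\epsilon)$ and $\langle w,Mw\rangle/(1-\epsilon)$. Let $\epsilon\to0$. ∎

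### B.3 Proof of Theorem 2

**Step 1: one sweep.** By Lemma 1(3) and Assumption 1, $\mathcal L$ is uniformly strongly convex along each block within the initial sublevel set. Since $u$ is bounded there, the intersection of that set with any translate of a block is compact. So every block minimizer exists and is unique.

Let $\theta^{(j)}$ be the point reached after $j$ block updates from $\theta_k$. Summing the decreases over the sweep, and using convexity for the upper bound, gives
$$c|\Delta_k|^2\le G_k-G_{k+1}\le|g_k||\Delta_k|.$$
Thus $|\Delta_k|\le C|g_k|$. Conversely, the $j$-th block of $\nabla\mathcal L(\theta^{(j)})$ vanishes, so Lemma 3(d) gives $|g_k|\le C|\Delta_k|$. The same lemma gives
$$0=(g_k)_j+\sum_{l\le j}H_{jl}(\Delta_k)_l+O(|g_k|^2).$$
Together, these show that
$$G_k-G_{k+1}\ge c|g_k|^2,\qquad M\Delta_k=-g_k+O(|g_k|^2).\tag{11}$$

Condition (i) of Lemma 5 follows. By Lemma 3(e), $\sum_{l\ge k}|g_l|^2\le CG_k=O(k^{-1/2})$, which gives condition (ii). Lemma 5 proves (2). It also proves the loss limit in (3), because (1) and $Hw^{\rm skew}=0$ give $\langle w^{\rm skew},Mw^{\rm skew}\rangle=\kappa$.

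**Step 2: the gradient.** By (11) and Lemma 3(d),
$$g_{k+1}=Tg_k+O(|g_k|^2),\qquad T=I-HM^{-1}.$$
The map $T$ fixes $MN$ pointwise and maps $S$ into itself. Give $S$ the norm $|\cdot|_{H^+}$, where $H^+$ is the pseudoinverse. For $0\ne\sigma\in S$ and $\zeta=M^{-1}\sigma$,
$$|T\sigma|_{H^+}^2=|\sigma|_{H^+}^2-\langle\zeta,(M+M^\top-H)\zeta\rangle<|\sigma|_{H^+}^2.$$
So $T$ is a strict contraction on $S$.

Since $M_N$ is invertible, $\mathbb R^d=S\oplus MN$. Write $g_k=\sigma_k+M\nu_k$ accordingly. Lemma 5 gives $k\nu_k\to-w^{\rm skew}$. We have
$$\sigma_{k+1}=T\sigma_k+O(|\sigma_k|^2+k^{-2}),\qquad\sigma_k\to0.$$
For some $\lambda<1$ and all large $k$, it follows that $|\sigma_{k+1}|_{H^+}\le\lambda|\sigma_k|_{H^+}+Ck^{-2}$. Hence $\sigma_k=O(k^{-2})$ and $kg_k\to-Mw^{\rm skew}$.

**Step 3: the fitted values.** We now know that $\rho(\theta_k)=O(1/k)$ and that $kg_k$ and $ky_k$ converge. By Lemma 3(c), $k(u_k-u^\star)$ converges too. Lemma 1(2) then shows that $k(p_{\theta_k}-p^\star)$ converges. The limit is nonzero because $\lim ky_k\ne0$. ∎

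For (Table), $p_\theta(x)=\partial_xF\cdot y_x$ on $\mathcal Z$. Hence $kp_k(\mathcal Z)\to\sum\omega_x\beta_x=\kappa$, as stated in Corollary 1.

### B.4 Proof of Theorem 5

Let $\Pi_j$ project onto the block chosen at step $k$. The argument of Step 1 above, applied to one block, gives
$$G_k-G_{k+1}\ge c|\Pi_jg_k|^2,\qquad D\Delta_k=-\Pi_jg_k+O(|g_k|^2),$$
with deterministic constants.

Taking expectations gives $\sum_{l\ge k}\mathbb E|g_l|^2\le C\,\mathbb EG_k$. With $k=0$, this proves condition (i) of Lemma 5 almost surely. Lemma 3(e) then gives $\mathbb EG_k=O(k^{-1/2})$.

We check condition (ii) with $mD$ in place of $M$. The errors are
$$\varepsilon_k=(g_k-m\Pi_jg_k)+O(|g_k|^2).$$
The first term is a martingale difference of size $O(|g_k|)$, so the series converges almost surely. Let $R_k=\sup_{l\ge k}|\sum_{i\ge l}\varepsilon_i|$. Doob's $L^2$ inequality gives $\mathbb ER_k=O(k^{-1/4})$. Therefore $\sum_i2^{i/5}R_{2^i}<\infty$ almost surely. Since $R_k$ is nonincreasing, $R_k=O(k^{-1/5})$ almost surely.

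Lemma 5 applies, and the solution of (Skew-SVM) for $mD$ is $w^{\rm svm}$. ∎

### B.5 Proof of Proposition 2

By the descent lemma, the $j$-th update lowers $\mathcal L$ by at least $(\eta_j^{-1}-\lambda_j/2)|(\Delta_k)_j|^2$. The stationarity condition in Appendix B.3 is replaced by
$$(\nabla\mathcal L(\theta^{(j-1)}))_j+\eta_j^{-1}(\Delta_k)_j=0.$$
The same estimates give (11) for the modified $M$. The matrix $M+M^\top-H$ is block diagonal, with blocks $2\eta_j^{-1}I-H_{jj}\succ0$. Thus $M$ is coercive and $T$ contracts $S$. The rest of Appendix B.3 uses only these facts and (11). ∎

## C Implicit Bias

### C.1 Proof of Theorem 3

The upper bound holds because $w^{\rm skew}\in P$.

For the lower bound, factor $H=B^\top B$ with column blocks $B_1,\dots,B_m$. Given $v,w\in N$, put $Z_j=\sum_{l\le j}B_lw_l$ and $\bar Z=m^{-1}\sum_{j=1}^mZ_j$. Here subscripts on $v$ and $w$ denote blocks. Then $Z_0=Z_m=0$ and $\sum_jB_jv_j=0$, so
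$$\langle v,Mw\rangle=\sum_j\langle B_jv_j,Z_j-\bar Z\rangle.$$
The discrete Wirtinger inequality (Fan et al., 1955) states that every $m$-periodic sequence satisfies
$$\sum_j|Z_j-Z_{j-1}|^2\ge4\sin^2(\pi/m)\sum_j|Z_j-\bar Z|^2.$$
Its left side is $|w|_D^2$. By Cauchy–Schwarz,
$$\langle v,Mw\rangle\le\frac{|v|_D|w|_D}{2\sin(\pi/m)}.$$
Take $w=w^{\rm skew}$ and $v=w^{\rm svm}$. By (Skew-SVM), $\frac12|w|_D^2=\langle w,Mw\rangle\le\langle v,Mw\rangle$. This proves the lower bound. For $m=2$ the two norms agree, so the vectors agree by uniqueness in (SVM).

For sharpness, consider (4). In the (Softmax) representation each example has two cells. The observed label has feature $0$, and the other labels have features $-\mathbf 1$, $\mathbf 1$ and $-z$. Only the last cell vanishes. Therefore
$$N=\mathbf 1^\perp,\qquad u^\star=0,\qquad H=\tfrac12\mathbf 1\mathbf 1^\top,\qquad D=\tfrac12I.$$

Given any nonzero $w\in N$, choose
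$$z=\frac{M_Nw}{\langle w,Mw\rangle}.\tag{12}$$
By Lemma 2, $w^{\rm skew}=w$, whereas $w^{\rm svm}=z/|z|^2$. Let $W$ be the vector of partial sums of $w$. Then $M_Nw=\frac12\Pi_NW$ and $\langle w,Mw\rangle=|w|^2/4$. Hence
$$\frac{|w^{\rm svm}|_D}{|w^{\rm skew}|_D}=\frac{\langle w,Mw\rangle}{|M_Nw||w|}=\frac{|w|}{2|\Pi_NW|}.\tag{13}$$
For $W_j=\sin(2\pi j/m)$, this equals $\sin(\pi/m)$. ∎

### C.2 Proof of Theorem 4

For $m=3$, the space $N$ is a plane and the symmetric part of $M_N$ is $\frac14I$. So $M_N$ is a positive multiple of a rotation. By (13), the cosine of its angle is $\sin(\pi/3)$. Identify $N$ with $\mathbb C$ so that the rotation is multiplication by $e^{i\pi/6}$.

By (12), every $w\ne0$ equals $w^{\rm skew}$ for a dataset whose feasible set is
$$\{v:\operatorname{Re}(e^{-i\pi/6}v/w)\ge\sqrt3/2\}.$$
The hypothesis says that $R(w)\le R(v)$ for every $v$ in this set.

The set contains $e^{i\phi}w$ for $0\le\phi\le\pi/3$. Every rotation, and hence also its inverse, is a composition of such rotations. Thus $R$ is rotation invariant.

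The set also contains $\lambda e^{i\pi/6}w$ for all $\lambda\ge\sqrt3/2$. So $R(w)\le R(\lambda w)$ for these $\lambda$, and by iteration for all $\lambda>0$. Applying this with both $\lambda$ and $1/\lambda$ shows that $R$ is scale invariant. It is therefore constant away from zero. ∎

### C.3 Proof of Proposition 1

**Two margins.** Form the bipartite graph on rows and columns whose edges are the cells of $\mathcal F$. A vector belongs to $N$ exactly when it equals $-t_A$ on the rows and $t_A$ on the columns of each connected component $A$, for some numbers $t_A$.

The constraints defining $P$ take the form $t_A-t_{A'}\ge1$. They are feasible, so they define an acyclic graph on at most $n$ components. A topological ordering gives a feasible choice with $0\le t_A\le n-1$. By Theorem 3, $\kappa=\frac12|w^{\rm svm}|_D^2\le(n-1)^2$.

**Three margins.** Index each axis by $0,\dots,n-1$. Let $\mathcal X$ consist of the diagonal cells and the cells $(i+1,0,i)$ and $(0,i+1,i)$ for $0\le i\le n-2$. Give each diagonal cell count $1/n$ and every other cell count zero. Write the three parameter blocks as $(\alpha,\beta,\gamma)$.

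Take $\gamma_i=2^{i+1}-2$ and $\alpha_i=\beta_i=-\gamma_i/2$. This parameter has inner product $0$ with every diagonal feature and $-1$ with every other feature. Its inner product with $b$ is zero, so every feasible count vector vanishes off the diagonal. Thus $\mathcal F$ is the diagonal.

Every point of $P$ satisfies $\alpha_i+\beta_i+\gamma_i=0$, together with
$$\alpha_{i+1}+\beta_0+\gamma_i\le-1,\qquad\alpha_0+\beta_{i+1}+\gamma_i\le-1.$$
Adding these inequalities gives $\gamma_{i+1}-\gamma_0\ge2(\gamma_i-\gamma_0)+2$. Hence $\gamma_{n-1}-\gamma_0\ge2^n-2$. Apply this to $w^{\rm skew}$. Since $D=I/n$,
$$\kappa\ge\frac{\gamma_{n-1}^2+\gamma_0^2}{2n}\ge\frac{(2^n-2)^2}{4n}.\qquad∎$$
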